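# Exact Step-Size Conditions for Incremental Stochastic Gradient Descent with Convex Costs and Strongly Mixing Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the Incremental Robbins-Monro Gradient (IRMG) algorithm of Ram, Nedić and Veeravalli when the sensor measurements are identically distributed but dependent and possibly heavy-tailed. We assume that each sample cost is convex, that its subgradients grow at most linearly in the parameter with an integrable random coefficient, and that a minimizer exists. Fix a bound on the tail of this coefficient and a vanishing bound on the strong mixing coefficients. We determine all deterministic step-size sequences for which the iterates converge almost surely to a single minimizer on every such problem: the steps must have an infinite sum, and one explicit series must be finite. The steps need not be monotone, the costs need not be smooth, and the optimal set may be unbounded. For sufficiency, mixing can be replaced by a weak law of large numbers together with a bound on the conditional mean of the gradient noise at the optimal points. Necessity holds in the worst case over the class, and is proved with problems whose minimizers are not unique.**

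## I. INTRODUCTION

Sensors that sample a physical field seldom produce independent data. The field changes slowly, neighbouring sensors see the same disturbances, and a fault can produce large errors over many consecutive samples. This paper asks how much memory, and how heavy a tail, a recursive estimator can tolerate with a given step size.

Consider $m$ sensors, and let $R_n=(R_{1,n},\dots,R_{m,n})$ be their measurements at time $n$. Throughout, the $R_n$ have a common law $\pi$. The network wants to solve

$$\min_{x\in X} f(x),\qquad f(x)=\int G(x,r)\,\pi(dr),\qquad G(x,r)=\sum_{i=1}^m g_i(x,r), \tag{1}$$

where $X\subseteq\mathbb R^d$ and $g_i$ is the cost of sensor $i$. Regression is the standard example. If the sensors cannot identify every component of the parameter, the minimizer is not unique.

Ram, Nedić and Veeravalli [1] proposed the IRMG algorithm for (1). They proved almost sure convergence for convex mean costs, assuming independent measurements, gradients with uniformly bounded second moments, and steps with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. They named non-i.i.d. measurements as a subject for further study. Their later paper [2] allows conditionally biased errors, provided the bias bounds, weighted by the steps, are summable.

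Several other results relax these hypotheses. The ODE method [3] handles correlated noise and identifies limit sets of bounded iterates. Duchi et al. [4] bound the error of averaged iterates under mixing in total variation or Hellinger distance. Nguyen et al. [5] treat Lipschitz operators and martingale noise with a $p$-th moment. They obtain the range $1/p<\gamma\le1$ for steps of order $n^{-\gamma}$, and leave open the endpoint $\gamma=1/p$ for i.i.d. noise.

The closest work is that of Laruelle and Pagès [6]. They assume a pathwise Lyapunov function and an averaging rate for the noise at a single target, and their theorem applies to strongly mixing data. It uses nonincreasing steps and second moments. As they note, the averaging argument gives the range $\gamma>3/4$ even for i.i.d. data. For ordinary partial sums, sharp strong laws under mixing are due to Berbee [7] and Rio [8].

Our contribution is an exact criterion for convex sample costs whose subgradients have linear growth with an integrable coefficient, when a minimizer exists. From the steps, a tail bound and a strong mixing bound we form a series $J$. The IRMG iterates converge almost surely to a minimizer on all problems obeying these bounds if and only if $\sum\alpha_n=\infty$ and $J<\infty$. To our knowledge, no such criterion has been published, even for one sensor.

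Section II describes the algorithm and defines $J$. Section III states the results, Section IV evaluates the criterion in examples, and Section V concludes. The proofs are in the Appendix.

## II. PRELIMINARIES

### A. The IRMG algorithm

Fix $x_0\in X$ and deterministic steps $\alpha_n\ge0$. In cycle $n\ge 1$ the iterate visits the sensors in order:

$$z_{0,n}=x_{n-1},\qquad z_{i,n}=P_X\big[z_{i-1,n}-\alpha_n\nabla g_i(z_{i-1,n},R_n)\big],\qquad x_n=z_{m,n}. \tag{2}$$

Here $P_X$ is Euclidean projection and $\nabla g_i$ is a jointly measurable choice of subgradient in $x$. We write $f^*$ for the optimal value of (1), $X^*$ for the optimal set, and $\mathcal F_n=\sigma(R_1,\dots,R_n)$. The components of $R_n$ may depend on each other arbitrarily.

### B. Tails and dependence

A *tail profile* is a nonincreasing function $Q:(0,1]\to[1,\infty)$ with $\mu:=\int_0^1Q<\infty$. A random variable is *dominated by $Q$* if it is stochastically no larger than $Q(U)$, with $U$ uniform on $(0,1)$.

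A *dependence profile* is a sequence $1=\delta_0\ge\delta_1\ge\cdots$ tending to $0$. The measurements are *strongly mixing with profile $\delta$* if

$$|P(A\cap B)-P(A)P(B)|\le\delta_k\qquad\text{for all } A\in\mathcal F_n,\ B\in\sigma(R_j:j\ge n+k),\ n,k\ge1 .$$

For $0<u<1$ let $\ell(u)=\min\{k:\delta_k\le u\}$. Thus $\ell(u)\ge1$, and $k<\ell(u)$ exactly when $u<\delta_k$.

Put $\alpha_n=0$ for $n\le0$ and $\psi(w)=\min\{w,w^2\}$. Define

$$w(t,u)=Q(u)\sum_{n=t}^{t+\ell(u)-1}\alpha_n,\qquad J=\sum_{t\in\mathbb Z}\int_0^1\psi\big(w(t,u)\big)\frac{du}{\ell(u)}. \tag{3}$$

The quantity $w(t,u)$ is the displacement caused by an error of size $Q(u)$ that starts at time $t$ and lasts $\ell(u)$ samples. Let $J_0\le J$ be the same series with $\psi(w)$ replaced by $\mathbf 1\{w>1\}$. If $\delta_k=0$ for $k\ge1$, then $J=\sum_nE\,\psi(\alpha_nQ(U))$, a quantity familiar from Kolmogorov's three-series theorem.

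## III. CONVERGENCE OF THE IRMG METHOD

We begin with the main theorem.

**Theorem 1.** *Let $Q$ and $\delta$ be tail and dependence profiles. The iterates (2) converge almost surely to a random point of $X^*$ under the following conditions.*

1. *The set $X$ is closed and convex, and $X^*$ is nonempty.*
2. *Each $g_i(\cdot,r)$ is convex on $\mathbb R^d$ and each $g_i(x,\cdot)$ is $\pi$-integrable. Every subgradient of $g_i(\cdot,r)$ at $x\in X$ has norm at most $L(r)(1+\|x\|)$, where $L\ge1$ and $L(R_1)$ is dominated by $Q$.*
3. *For each $x\in X$, the sum $\sum_{n\in I}\alpha_n\big(G(x,R_n)-f(x)\big)$ tends to $0$ in probability along every sequence of integer intervals $I$ with $\min I\to\infty$ and $\sum_{n\in I}\alpha_n\le1$.*
4. *For each $y\in X^*$ there are a constant $K$ and a measurable $s$, with $s(r)\in\partial G(y,r)$ for $\pi$-almost every $r$, whose mean $\bar s$ satisfies $\bar s^T(x-y)\ge0$ for all $x\in X$, and*
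$$E\big\|E[s(R_{n+k})\mid\mathcal F_n]-\bar s\big\|\le K\int_0^{\delta_k}Q(u)\,du\qquad(n,k\ge1).$$
5. *$\sum_n\alpha_n=\infty$ and $J<\infty$.*

Condition 5 forces $\alpha_n\to0$; see (5) below. Conditions 3 and 4 then follow from standard hypotheses.

**Proposition 1.** *Let Conditions 1 and 2 hold, and let $\alpha_n\to0$.*

*(a) Strong mixing with profile $\delta$ implies Conditions 3 and 4.*

*(b) If the measurements are stationary and ergodic and the steps are nonincreasing, then Condition 3 holds.*

The next theorem shows that $J<\infty$ cannot be weakened, for any profiles and any steps.

**Theorem 2.** *Fix $Q$, $\delta$ and $\{\alpha_n\}$, and let $m=d=1$ and $X=\mathbb R$. There is a stationary measurement sequence, strongly mixing with profile $\delta$, with the following properties.*

*(a) If $J=\infty$, there is a cost that is linear in $x$, satisfies Conditions 1 and 2, and gives almost surely unbounded iterates.*

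*(b) If $J_0=\infty$, there is a least squares cost $x^2/2-xZ(r)$ that satisfies Conditions 1 and 2, has $X^*=\{0\}$, and gives $\limsup|x_n|\ge1/6$ almost surely.*

Call the steps *admissible* for $(Q,\delta)$ if the iterates converge almost surely to a point of $X^*$, from every $x_0\in X$, on every problem that satisfies Conditions 1 and 2 and whose measurements are strongly mixing with profile $\delta$.

**Corollary 1.** *The steps are admissible for $(Q,\delta)$ if and only if $\sum_n\alpha_n=\infty$ and $J<\infty$.*

This combines the three preceding results. The need for $\sum\alpha_n=\infty$ is seen by minimizing $x$ over $[0,\infty)$ from $x_0>\sum\alpha_n$.

Some remarks are in order. Condition 2 asks for convex sample costs, which is the assumption suggested in [1] for dependent sensors. It also bounds the subgradients by a single envelope $L$. Theorem 1 therefore does not contain every case of the theorem in [1], which needs only convex mean costs. On the other hand, it allows infinite variance, and it covers linear least squares on an unbounded set, which the uniform moment bound in [1] excludes.

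Condition 4 imposes a rate only on one vector-valued function of the data at each optimal point. Elsewhere, a weak law without a rate is enough. The sequence in Theorem 2 even has absolute regularity coefficients at most $\delta_k$, so this stronger form of mixing would admit no additional steps.

The mean cost in Theorem 2(a) is constant. For problems with a unique minimizer, $J<\infty$ is not always necessary: the sample mean of i.i.d. data needs only a first moment.

## IV. EXAMPLES

We first evaluate the criterion for the usual step-size rules.

**Corollary 2.** *Fix $Q$ and $\delta$.*

*(a) All steps with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$ are admissible if and only if $\int_0^1\ell Q^2<\infty$.*

*(b) Let $\alpha_n=an^{-\gamma}$ with $a>0$, $1/2<\gamma<1$ and $p=1/\gamma$. These steps are admissible if and only if $\int_0^1\ell^{p-1}Q^p<\infty$. If the integral is infinite, then $J_0=\infty$, so convergence fails even for a strongly convex scalar problem.*

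*(c) The steps $\alpha_n=a/n$, $a>0$, are admissible if and only if $\int_0^1Q\log(\ell Q)<\infty$.*

The integral in (a) is that of the central limit theorem of Doukhan, Massart and Rio [9]. The one in (b) is that of Rio's strong law [8].

For independent data, (b) and (c) give convergence when $E\,L^{1/\gamma}<\infty$ and $E\,L\log L<\infty$, respectively. The first of these is the endpoint moment, for the convex problems considered here. If $Q(u)=u^{-1/\nu}$ with $\nu>1$, and $\delta_k=(k+1)^{-\chi}$ with $\chi>0$, then the steps $n^{-\gamma}$ are admissible exactly when

$$\max\Big\{\frac12,\ \frac{\nu+\chi}{\nu(1+\chi)}\Big\}<\gamma\le1 .$$

(Exponents $\gamma\le1/2$ are excluded by (5).)

Our last example needs no mixing. Sensor $i$ observes a regressor $v_{i,n}$ and a response $b_{i,n}=v_{i,n}^T\hat x+e_{i,n}$, and uses the cost $(b_{i,n}-v_{i,n}^Tx)^2/2$ on $X=\mathbb R^d$. Suppose the data are stationary, ergodic and square integrable, with $E[e_{i,n}\mid\mathcal F_{n-1},v_{i,n}]=0$.

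Every $y\in X^*$ satisfies $v_{i,n}^T(y-\hat x)=0$ almost surely. The gradient at $y$ is therefore the martingale difference $-\sum_ie_{i,n}v_{i,n}$, and Condition 4 holds with $\delta_k=0$ for $k\ge1$. Take $L=\max_i\max\{1,\|v_i\|^2,|b_i|\,\|v_i\|\}$. The iterates then converge to a minimizer for all nonincreasing steps with $\sum\alpha_n=\infty$ and $\sum E\,\psi(\alpha_nL)<\infty$. No rank condition on the regressors is needed, and their memory may be arbitrarily long.

## V. CONCLUDING REMARKS

For convex sample costs with linearly growing subgradients and strongly mixing measurements, the series $J$ decides which non-summable steps guarantee convergence of the IRMG iterates to a minimizer. The worst case is a scalar linear problem, so constraints, nonsmoothness and the incremental structure impose no further restriction. We have not found the exact criterion for general steps within the smaller class of problems with a unique minimizer. Steps that adapt to the data are also outside our analysis.

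## APPENDIX

### A. Proof of Theorem 1

As in [6], we use monotonicity to reduce the stability question to the noise at an optimal point. The main work is to show that this noise, multiplied by a slowly varying adapted vector, is summable under the exact condition $J<\infty$. The truncation of conditional expectations below follows ideas in [10], [11]. The maximal inequality adapts Garsia's summation device, as used in [8].

Write $L_n=L(R_n)$ and $\eta_n=\alpha_nL_n$, and define

$$A_n(u)=\sum_{j=n-\ell(u)+1}^{n}\alpha_j,\qquad \Gamma_n=\int_0^1Q\min\{1,QA_n\}\,du .$$

We first claim that

$$\sum_n\alpha_n\Gamma_n\le3J. \tag{4}$$

Fix $u$ and partition $\mathbb Z$ into consecutive blocks of length $\ell(u)$. Let $w_j$ be $Q(u)$ times the sum of the steps in block $j$. For $n$ in block $j$ we have $QA_n\le w_{j-1}+w_j$. Hence the sum of $\alpha_nQ\min\{1,QA_n\}$ over that block is at most

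$$w_j\min\{1,w_j\}+w_j\min\{1,w_{j-1}\}\le2\psi(w_j)+\psi(w_{j-1}).$$

Summing over $j$, averaging over the $\ell(u)$ possible partitions and integrating in $u$ gives (4). Since $A_n\ge\alpha_n$ and $L_n\ge1$, we also have

$$\psi(\alpha_n)\le E\,\psi(\eta_n)\le\alpha_n\Gamma_n. \tag{5}$$

Thus $J<\infty$ implies $\alpha_n\to0$ and, almost surely, $\sum\eta_n^2<\infty$.

In the next two lemmas, $\xi_n$ and $\theta_n$ are $\mathcal F_n$-measurable random vectors satisfying, for $n,k\ge1$,

$$\|\xi_n\|\le L_n,\qquad E\|E[\xi_{n+k}\mid\mathcal F_n]\|\le\int_0^{\delta_k}Q,\qquad\|\theta_{n-1}\|\le1,\qquad\|\theta_n-\theta_{n-1}\|\le\eta_n. \tag{6}$$

**Lemma 1.** *If $\alpha_1+\dots+\alpha_n>1$, then $|E\,\theta_{n-1}^T\xi_n|\le6\Gamma_n$.*

*Proof.* The function $QA_n$ is nonincreasing. If it exceeds $1$ on all of $(0,1)$, then $\Gamma_n=\mu$ and the claim is immediate. Otherwise, take $v\in(0,1)$ with $Q(v)A_n(v)\le1$, and put

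$$q=\ell(v),\qquad M=Q(v),\qquad T=\int_0^vQ.$$

Since $A_n(v)\le1$, we have $q<n$.

Let $\xi'=\xi_n\mathbf 1\{L_n\le M\}$, so that $E\|\xi_n-\xi'\|\le T$. For $1\le k\le q$ let $Y_k=\|E[\xi'\mid\mathcal F_{n-k}]\|$. Then $EY_k\le T+\int_0^{\delta_k}Q$. In particular $EY_q\le2T$, because $\delta_q\le v$. Expanding $\theta_{n-1}=\theta_{n-q}+\sum_{k=1}^{q-1}(\theta_{n-k}-\theta_{n-k-1})$ and conditioning each term gives

$$|E\,\theta_{n-1}^T\xi_n|\le3T+\sum_{k=1}^{q-1}\alpha_{n-k}E[L_{n-k}Y_k]. \tag{7}$$

Let $k<q$, so that $\delta_k>v$, and put $\lambda=Q(\delta_k)$. Then $EY_k\le2\int_0^{\delta_k}Q$, and $\lambda\le\min\{Q,M\}$ on $(0,\delta_k)$. The conditional Jensen inequality and the Hardy–Littlewood rearrangement inequality give

$$\begin{aligned}
E[L_{n-k}Y_k]&\le\lambda EY_k+E\big[(L_{n-k}-\lambda)_+\min\{L_n,M\}\big]\\
&\le2\lambda\int_0^{\delta_k}Q+\int_0^1(Q-\lambda)_+\min\{Q,M\}\\
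&\le3\int_0^{\delta_k}Q\min\{Q,M\}.
\end{aligned}$$

The sum in (7) is therefore at most

$$3\int_0^1Q(u)\min\{Q(u),M\}\sum_{1\le k<\min\{q,\ell(u)\}}\alpha_{n-k}\;du .$$

For $u\le v$ the integrand is at most $Q(u)MA_n(v)\le Q(u)$. For $u>v$ it is at most $Q(u)^2A_n(u)$. So (7) is bounded by $6\int_0^vQ+3\int_v^1Q^2A_n$. Letting $v$ decrease to $\inf\{u:Q(u)A_n(u)\le1\}$ proves the lemma. ∎

**Lemma 2.** *Under Condition 5, the series $\sum_n\alpha_n\theta_{n-1}^T\xi_n$ converges almost surely.*

*Proof.* Let $D_n=\alpha_n\theta_{n-1}^T\xi_n$, so that $|D_n|\le\eta_n$. Fix $N$ with $\alpha_1+\dots+\alpha_N>1$. Put $S_n=\sum_{k=N}^nD_k$, with $S_n=0$ for $n<N$. Let $\varepsilon_N=\sum_{n\ge N}\alpha_n\Gamma_n$, which tends to $0$ by (4).

Suppose $\varphi_n\in[-1,1]$ is adapted and $|\varphi_n-\varphi_{n-1}|\le\eta_n$. Then $\varphi_n\theta_n/2$ satisfies (6) in place of $\theta_n$, and Lemma 1 gives

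$$|E\,\varphi_{n-1}D_n|\le12\alpha_n\Gamma_n\qquad(n\ge N). \tag{8}$$

We apply (8) twice. Let $h(x)=x^2/2$ for $|x|\le1$ and $h(x)=|x|-1/2$ otherwise. The derivative $h'$ is $1$-Lipschitz and bounded by $1$, so

$$h(S_n)\le h(S_{n-1})+h'(S_{n-1})D_n+2\psi(\eta_n).$$

By (5) and (8) with $\varphi_n=h'(S_n)$, we obtain $Eh(S_n)\le14\varepsilon_N$.

Next take $\varphi_n=\min\{1,\max_{0\le k\le n}S_k\}$. Whenever $\varphi_k>\varphi_{k-1}$ we have $S_k\ge\varphi_k$. Summation by parts therefore gives

$$\varphi_nS_n=\sum_{k=N}^n\varphi_{k-1}D_k+\sum_{k=N}^nS_k(\varphi_k-\varphi_{k-1})\ \ge\ \sum_{k=N}^n\varphi_{k-1}D_k+\frac{\varphi_n^2}2 .$$

Also $\varphi_nS_n\le\varphi_n^2/4+2h(S_n)$. Taking expectations yields $E\varphi_n^2\le160\varepsilon_N$.

The same argument applies to $-\xi_n$. Hence $P(\sup_n|S_n|>\epsilon)\le320\,\varepsilon_N/\epsilon^2$ for $0<\epsilon<1$. Letting $N\to\infty$ shows that the partial sums of the series are almost surely Cauchy. ∎

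By rescaling, Lemma 2 remains true when the bounds in (6) hold only up to constant factors. We now turn to the algorithm. Below, $C$ denotes deterministic constants that do not depend on $n$.

*Step 1: distances to optimal points converge.* Fix $y\in X^*$, take $s$ from Condition 4, and define

$$\xi(r)=s(r)-\bar s,\qquad B(x,r)=G(x,r)-G(y,r)-\xi(r)^T(x-y).$$

For $\pi$-almost every $r$ and all $x\in X$, the subgradient inequality gives $B(x,r)\ge\bar s^T(x-y)\ge0$. The mean of $B(x,\cdot)$ is $f(x)-f^*$. Since $\partial G=\sum_i\partial g_i$, we also have $\|\xi(r)\|\le CL(r)$.

Let $\rho(x)=(1+\|x-y\|^2)^{1/2}$, a $1$-Lipschitz function with $1+\|x\|\le C\rho(x)$. Projection is nonexpansive, so

$$\|z_{i,n}-z_{i-1,n}\|\le C\eta_n\rho(z_{i-1,n}). \tag{9}$$

The map $\Theta(x)=(x-y)/\rho(x)^2$ has norm at most $1$. Direct expansion gives

$$\|\Theta(x)-\Theta(x')\|^2+\big(\rho(x)^{-2}-\rho(x')^{-2}\big)^2=\frac{\|x-x'\|^2}{\rho(x)^2\rho(x')^2}.$$

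With (9), this shows that $\theta_n=\Theta(x_n)$ satisfies $\|\theta_n-\theta_{n-1}\|\le C\eta_n$. By Lemma 2, the series $\sum\alpha_n\theta_{n-1}^T\xi(R_n)$ converges almost surely. Taking constant vectors $\theta_n$ shows that $\sum\alpha_n\xi(R_n)$ does too.

Almost surely $\eta_n\le1$ for all large $n$. For such $n$, induction on $i$ in (9) gives

$$\rho(z_{i,n})\le C\rho(x_{n-1}),\qquad\|z_{i,n}-x_{n-1}\|\le C\eta_n\rho(x_{n-1}). \tag{10}$$

Nonexpansiveness and the subgradient inequality now yield

$$\rho(z_{i,n})^2\le\rho(z_{i-1,n})^2-2\alpha_n\big(g_i(z_{i-1,n},R_n)-g_i(y,R_n)\big)+C\eta_n^2\rho(x_{n-1})^2,$$

$$g_i(z_{i-1,n},R_n)\ge g_i(x_{n-1},R_n)-CL_n\eta_n\rho(x_{n-1})^2 .$$

Sum over $i$, divide by $\rho(x_{n-1})^2$, and use $\log t\le t-1$. The result is

$$\log\rho(x_n)^2\le\log\rho(x_{n-1})^2-\frac{2\alpha_nB(x_{n-1},R_n)}{\rho(x_{n-1})^2}-2\alpha_n\theta_{n-1}^T\xi(R_n)+C\eta_n^2 .$$

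The last two terms form convergent series. Hence

$$\log\rho(x_n)^2+2\sum_{k\le n}\alpha_kB(x_{k-1},R_k)/\rho(x_{k-1})^2$$

is a nonnegative sequence that differs from an eventually nonincreasing sequence by a convergent one, and so it converges. Since $B\ge0$ and $\rho\ge1$, we conclude that almost surely

$$\|x_n-y\|\ \text{converges to a finite limit},\qquad\sum_n\alpha_nB(x_{n-1},R_n)<\infty. \tag{11}$$

*Step 2: $\liminf f(x_n)=f^*$ almost surely.* Let $X_0$ be the intersection of $X$ with a closed ball, and let $b>0$. The iterates are bounded by (11), so it suffices to show that the event

$$\Omega_0=\{x_n\in X_0\text{ for all }n,\ \ \liminf f(x_n)>f^*+b\}$$

is null. Choose $C$ so that $f$ is $C$-Lipschitz on $X_0$, $B(\cdot,r)$ is $CL(r)$-Lipschitz on $X_0$, and $\|x_n-x_{n-1}\|\le C\eta_n$ on $\Omega_0$. The last bound follows from (10) if $\eta_n\le1$, and from the boundedness of $X_0$ otherwise.

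Given $\Lambda>0$, choose $\epsilon,\tau\in(0,1/2)$ with $C\epsilon+C\Lambda(\epsilon+C\Lambda\tau)\le b/2$. Since $\alpha_n\to0$ and $\sum\alpha_n=\infty$, there are intervals $I_j$ with $\min I_j\to\infty$ and $\tau\le\sum_{n\in I_j}\alpha_n\le2\tau$. Let $\mathcal N$ be a finite $\epsilon$-net of $X_0$, and put

$$V_j=\sum_{n\in I_j}\eta_n,\qquad\Delta_j=\max_{x\in\mathcal N}\Big|\sum_{n\in I_j}\alpha_n\big(B(x,R_n)-f(x)+f^*\big)\Big| .$$

Then $EV_j\le2\tau\mu$. Condition 3 and the convergence of $\sum\alpha_n\xi(R_n)$ show that $\Delta_j\to0$ in probability.

On $\Omega_0$, pick a net point within $\epsilon$ of the iterate that precedes $I_j$. It is within $\epsilon+CV_j$ of $x_{n-1}$ for every $n\in I_j$. For large $j$, the value of $f$ there exceeds $f^*+b-C\epsilon$. Therefore

$$\sum_{n\in I_j}\alpha_nB(x_{n-1},R_n)+\Delta_j\ \ge\ \tau(b-C\epsilon)-CV_j(\epsilon+CV_j).$$

The right side is at least $\tau b/2$ when $V_j\le\Lambda\tau$. The left side tends to $0$ in probability, by (11). Hence

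$$P(\Omega_0)\le\limsup_jP(V_j>\Lambda\tau)\le2\mu/\Lambda .$$

Since $\Lambda$ is arbitrary, $P(\Omega_0)=0$.

*Step 3: the iterates converge.* Apply (11) to a countable dense subset of $X^*$. By the triangle inequality, almost surely $\|x_n-y\|$ converges for every $y\in X^*$ simultaneously. By Step 2, boundedness and the continuity of $f$, the sequence has a cluster point $\bar x\in X^*$. The convergent sequence $\|x_n-\bar x\|$ must then have limit $0$. ∎

### B. Proof of Proposition 1

We use two published facts.

- For a finite convex integrand that is integrable at every point, each element of $\partial f(y)$ is the mean of a measurable selection of $\partial G(y,\cdot)$ [12].
- If two $\sigma$-fields have strong mixing coefficient at most $\delta$, and $Y$ and $Y'$ are integrable variables measurable with respect to them, with $|Y|\le c$, then $|\mathrm{Cov}(Y,Y')|\le4c\int_0^\delta Q_{Y'}$. Here $Q_{Y'}$ is the decreasing quantile function of $|Y'|$ [13].

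Fix $x\in X$ and write $u_n=G(x,R_n)-f(x)$.

(a) Optimality of $y$ provides $\bar s\in\partial f(y)$ with $\bar s^T(x'-y)\ge0$ for all $x'\in X$. The first fact provides $s$, and $\|s\|\le CL$. Apply the second fact with $Y'$ a coordinate of $s(R_{n+k})$ and $Y$ the sign of the same coordinate of $E[s(R_{n+k})\mid\mathcal F_n]-\bar s$. Summing over the coordinates gives Condition 4.

For Condition 3, write $u_n=u_n'+u_n''$, where $u_n'$ is a centred function of $R_n$ bounded by $M$ and $E|u_n''|\le\epsilon$. The terms $u''_n$ contribute at most $\epsilon$ in mean. For every $k\ge1$,

$$\mathrm{Var}\sum_{n\in I}\alpha_nu_n'\le4M^2\sum_{i,j\in I}\alpha_i\alpha_j\delta_{|i-j|}\le4M^2\big(2k\max_{n\in I}\alpha_n+\delta_k\big).$$

Let $\min I\to\infty$, then $k\to\infty$, then $\epsilon\to0$.

(b) The mean ergodic theorem gives $e_k:=E|u_1+\dots+u_k|/k\to0$. Let $t=\min I$. Cut $I$ into blocks of length $k$ and a shorter remainder, and replace the steps in each block by the first of them. Monotonicity gives

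$$E\Big|\sum_{n\in I}\alpha_nu_n\Big|\le e_k(1+k\alpha_t)+2k\alpha_tE|u_1| .$$

Let $t\to\infty$ and then $k\to\infty$. ∎

### C. Proof of Theorem 2

The construction superposes rare, long bursts of error. It is in the spirit of the renewal examples in [7]–[9]. Starting the bursts independently lets us match arbitrary profiles and steps.

*The measurements.* Let $\kappa=1/(16\mu)$, and attach i.i.d. marks $(U_t,\sigma_t)$ to the times $t\in\mathbb Z$. The sign $\sigma_t=\pm1$ is symmetric and independent of $U_t$. The variable $U_t$ has density $\kappa/\ell(u)$ on $(0,1)$, and equals $1$ with the remaining probability.

If $U_t<1$, a burst of height $a_t=Q(U_t)$ covers the interval $I_t=\{t,\dots,t+\ell(U_t)-1\}$. Otherwise $a_t=0$ and $I_t=\emptyset$. For every $n$ and every measurable $F\ge0$,

$$\sum_tE\big[F(U_t)\mathbf 1\{n\in I_t\}\big]=\kappa\int_0^1F. \tag{12}$$

In particular, the expected number of bursts covering $n$ is $\kappa$. The weights $W_t=a_t\sum_{n\in I_t}\alpha_n$ satisfy

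$$\sum_tE\,\psi(W_t)=\kappa J,\qquad\sum_tP(W_t>1)=\kappa J_0,\qquad\sum_{t\le0}P(W_t>0)\le\kappa .$$

The last bound holds because $t\le0$ and $W_t>0$ imply $1\in I_t$.

Let $M_n$ be the largest height of a burst covering $n$, or $0$ if there is none. Let $Z_n=\sigma_ta_t$ if $t$ is the only burst covering $n$, and $Z_n=0$ if there is no such unique burst. Set $R_n=(Z_n,M_n)$ and $L_n=\max\{1,M_n\}$.

This sequence is stationary. By (12), $L_n$ is dominated by $Q$ and $EM_n\le\kappa\mu\le1$. Thus the costs $xZ$, $x(M-EM)$ and $x^2/2-xZ$ all satisfy Conditions 1 and 2.

The probability that some burst with $t\le n$ reaches time $n+k$ is at most

$$\kappa\int_0^1\frac{(\ell-k)_+}{\ell}\le\kappa\delta_k.$$

Outside this event, $(R_j)_{j\ge n+k}$ agrees with a sequence built from the marks after time $n$, which is independent of the past. Hence the joint law of the past and the future is within $2\kappa\delta_k\le\delta_k$ of the product law in total variation. This proves absolute regularity, and so strong mixing, with profile $\delta$.

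Changing finitely many marks changes only finitely many $R_n$. We will use Kolmogorov's zero-one law through this observation.

*Isolated bursts.* Let $W_t'$ be the part of $W_t$ contributed by times covered by no other burst. Call $t$ *good* if $W_t'\ge W_t/2$. By (12) and independence, $E[W_t-W_t'\mid U_t]\le\kappa W_t$. Given $U_t$, the time $t$ therefore fails to be good with probability at most $2\kappa\le1/8$.

Suppose that each $\zeta_t\in[0,1]$ is a function of $U_t$, and that $b_T=\sum_{t=1}^TE\zeta_t\to\infty$. By Chebyshev's inequality, $\sum_{t=1}^T\zeta_t\ge b_T/2$ with probability at least $1-4/b_T$. By Markov's inequality, the terms that are not good contribute more than $b_T/4$ with probability at most $1/2$. Hence

$$P\Big(\sum_{t\ge1,\ t\text{ good}}\zeta_t=\infty\Big)\ge\frac12. \tag{13}$$

*Proof of (a) when $\sum_tE\min\{1,W_t^2\}=\infty$.* Use the cost $xZ$, so that $x_N=x_0-\sum_{n\le N}\alpha_nZ_n$. By (13) with $\zeta_t=\min\{1,W_t^2\}$, we have $\sum_t(W_t')^2=\infty$ with probability at least $1/2$.

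Given all the $U_t$, the variable $x_N-x_0$ is a finite sum of independent signs with fixed coefficients. Its conditional variance $s_N^2$ increases to $\sum_t(W_t')^2$, and its conditional fourth moment is at most $3s_N^4$. When $s_N>0$, the Paley–Zygmund inequality shows that $|x_N-x_0|\ge s_N/2$ with conditional probability at least $3/16$. So the iterates are unbounded with positive probability. This is a tail event of the marks, so it has probability one.

*Proof of (a) when $\sum_tE\min\{1,W_t^2\}<\infty$.* Since $J=\infty$, we now have $\sum_tE[W_t\mathbf 1\{W_t>1\}]=\infty$. Use the cost $x(M-EM)$.

Let $M_n'$ be defined like $M_n$ after deleting all bursts with $W_t>1$. By the Borel–Cantelli lemma only finitely many bursts are deleted, so $\sum_n\alpha_n(M_n-M_n')<\infty$ almost surely.

Put $T_N=\sum_{n\le N}\alpha_nM_n'$. This variable is square integrable, since it is at most $\sum_{t\le N}W_t\mathbf 1\{W_t\le1\}$, a sum of independent $[0,1]$-valued variables with finite total mean.

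The Efron–Stein inequality [14, Ch. 3] states that $\mathrm{Var}\,T\le\sum_tE(T-T^{(t)})^2$ whenever $T^{(t)}$ does not depend on the $t$-th of the independent arguments of $T$. It extends to countably many arguments by martingale convergence. Deleting burst $t$ changes $T_N$ by at most $W_t\mathbf 1\{W_t\le1\}$. Hence

$$\sup_N\mathrm{Var}\,T_N\le\sum_tE\min\{1,W_t^2\}<\infty.$$

If a deleted burst $t$ is the only one covering $n$, then $M_n-M_n'=a_t$. These events are disjoint for different $t$, so

$$\sum_n\alpha_nE(M_n-M_n')\ge(1-\kappa)\sum_tE[W_t\mathbf 1\{W_t>1\}]=\infty .$$

Finally,

$$x_N=x_0-(T_N-ET_N)-\sum_{n\le N}\alpha_n(M_n-M_n')+\sum_{n\le N}\alpha_nE(M_n-M_n').$$

The last term tends to infinity, and the others are bounded in probability. Thus $x_N\to\infty$ in probability, and almost surely along a subsequence.

*Proof of (b).* By (13) with $\zeta_t=\mathbf 1\{W_t>1\}$ and the zero-one law, almost surely there are infinitely many good $t\ge1$ with $W_t>1$. The recursion is $x_n=x_{n-1}-\alpha_n(x_{n-1}-Z_n)$. Summing it over $I_t$ for such a $t$ gives

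$$x_{\max I_t}-x_{t-1}=\sigma_tW_t'-\sum_{n\in I_t}\alpha_nx_{n-1}.$$

Let $c_t=\sup_{n\ge t-1}|x_n|$. Since $a_t\ge1$, we obtain $W_t/2\le(2+W_t)c_t\le3W_tc_t$. So $c_t\ge1/6$ for arbitrarily large $t$. ∎

### D. Proof of Corollary 2

(a) The Cauchy–Schwarz inequality gives $J\le\big(\sum\alpha_n^2\big)\int\ell Q^2$, which proves sufficiency.

Conversely, suppose $\int\ell Q^2=\infty$. Choose decreasing numbers $0<c_j\le2^{-j-1}$ such that

$$\int\ell Q^2\,\mathbf 1\{c_j\ell Q\le1\}\ge2^j.$$

For $j=1,2,\dots$ in turn, hold the step at $c_j$ for $N_j=\lceil2^{-j}/c_j^2\rceil$ iterations. Then $N_jc_j\ge2$, so $\sum\alpha_n=\infty$, while $\sum\alpha_n^2<\infty$.

If $c_j\ell(u)Q(u)\le1$, then $\ell(u)\le N_j/2$, so at least $N_j/2$ windows of length $\ell(u)$ lie inside the $j$-th run. That run therefore contributes at least $N_jc_j^2\,2^j/2\ge1/2$ to $J$. Hence $J=\infty$.

(b), (c) Fix $u$, and write $H=\ell Q\ge\ell$ and $p=1/\gamma$. Each index belongs to $\ell$ windows. Using $\psi(w)\le w$ for $t\le H^p$ and $\psi(w)\le w^2$ for $t>H^p$, we get

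$$\sum_t\psi(w(t,u))\le H\sum_{n\le2H^p}\alpha_n+a^2H^2\sum_{t>H^p}t^{-2\gamma}.$$

This is $O(H^p)$ for $\gamma<1$ and $O(H\log 2H)$ for $\gamma=1$, uniformly in $u$. Dividing by $\ell$ and integrating proves sufficiency in both cases.

For $\gamma<1$ and $t\ge1$, we have $w(t,u)\ge aH(t+\ell-1)^{-\gamma}$. This exceeds $1$ for at least $(aH)^p-\ell$ values of $t$. Hence $J_0\ge\int(a^p\ell^{p-1}Q^p-1)$, which proves the rest of (b).

For $\gamma=1$, a window that meets $[1,H]$ either contains the index $1$ or lies in $[1,2H]$. In both cases $w\ge a/2$, so $\psi(w)\ge\min\{1,a/2\}\,w$. The weights of these windows sum to at least $H\sum_{n\le H}\alpha_n\ge aH\log H$. Thus

$$J\ge a\min\{1,a/2\}\int_0^1 Q\log(\ell Q),$$

which completes the proof of (c). ∎
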